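\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{On the cost of learning an optimal tracking portfolio:\\ The exact minimax regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the capital that must be spent to learn the optimal tracking portfolio of Bo, Huang and Yu. The market is incomplete and has $d\geq2$ assets with unknown mean returns. As in their q-learning algorithm, the learner observes only the normalized surplus and the injected capital. There are $N$ episodes, which end at independent exponential times whose rate is the discount rate. At every parameter with a nonzero optimal portfolio, we prove that the local asymptotic minimax regret is $C_*N^{\chi}$ with $\chi=q/(p+2q)$, where $-p$ and $q$ are the characteristic roots of the optimally controlled state. As the model varies, $\chi$ takes every value in $(0,1/2)$. The constant $C_*$ is explicit up to the value of one auxiliary control problem that does not involve $N$. It is approached by algorithms that experiment only after the surplus has reached a high threshold. In contrast, the explicitly parameterized Gaussian policies of Bo, Huang and Yu, executed by holding the sampled proportions over each time step, have local worst-case regret of order at least $\sqrt N$ for all temperatures and learning rates.

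\vspace{0.1in}
\noindent\textbf{Keywords}: Benchmark tracking, capital injection, minimax regret, reflected diffusion, design of experiments, continuous-time reinforcement learning

\vspace{0.1in}
\noindent\textbf{MSC 2020}: 93E35, 93E20, 62C20, 91G10
\end{abstract}

\section{Introduction}

A fund that has promised to stay above a benchmark can keep its promise by injecting capital whenever a shortfall is about to occur. \cite{BLY21} proposed to judge a portfolio by the expected discounted amount injected. \cite{BHY23} solved this problem explicitly for a geometric Brownian benchmark that carries unhedgeable risk. For unknown coefficients, they extended the entropy-regularized formulation of \cite{WZZ20} and the q-learning theory of \cite{JZ23} to reflected diffusions. Their algorithm sees only the fund's normalized surplus and the injected capital, and it explores by Gaussian randomization. They point out that exploration raises the injection, and that the variance of their policy grows with the surplus. Their convergence theorem concerns time discretization and horizon truncation. It leaves open how much additional capital learning requires, and in which states the exploration should be done.

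Such questions are usually answered in terms of the regret over $N$ episodes. \cite{STZ21,STZ22} obtain regret of order $\sqrt N$, up to logarithms, in linear-convex and linear-quadratic models. \cite{HJZ24} obtain the order $N^{3/4}$ with controlled volatility. Logarithmic or nearly logarithmic bounds hold when the greedy policies are themselves informative; see \cite{BHX26}, and \cite{PYY26} for reflection control. When the optimal action reveals nothing about some relevant direction of the parameter, the familiar answer is a square-root lower bound, as in \cite{RT10}, \cite{SF20} and \cite{ZS22}. Exact local minimax values at the square-root scale are studied in \cite{Jia26} and in \cite{Probe26}. In the latter, the cost of probing is proportional to the information gained. The idea of exploring when it is cheap to do so is taken from the opportunistic bandits of \cite{WGL18} and \cite{GWL19}, where the cost is set by an exogenous load.

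In the tracking problem with $d\geq 2$ assets, the optimal portfolio is uninformative in $d-1$ directions. We show that the square-root lower bound nevertheless fails, and we find what replaces it, including the constant. We use the observations of \cite{BHY23} and implement discounting by ending each episode at an exponential time. Let $X$ be one plus the normalized surplus. A given deviation in portfolio proportions yields the same information at every level of $X$, while its cost is proportional to $X^{-p}$. The optimal fund reaches a high level $x$ with probability of order $x^{-q}$. Experimenting above $x$ therefore costs about $Nx^{-p-q}$ and leaves an estimation loss of about $x^q$. These balance at $N^{q/(p+2q)}$. The main difficulty is that the learner controls $X$, with unbounded leverage, and may try to steer it into the cheap region. Theorem~\ref{thm:main} shows that steering cannot improve the exponent. Whenever the optimal portfolio is nonzero, it gives the local asymptotic minimax regret as
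\[
\frac1\chi\Big(\frac pq\Big)^{\chi}\Big(\frac{\pi aH}{\sin\pi a}\Big)^{1-\chi}N^\chi,
\qquad a=\frac q{p+q},\quad \chi=\frac q{p+2q}.
\]
Here $H$ is an explicit multiple of the value of a scale-invariant design problem. Theorem~\ref{thm:gibbs} shows that the explicit Gaussian parameterization in \cite{BHY23}, with sampled proportions held over each step, misses this rate by a power of $N$. We know of no earlier regret bounds for the tracking problem. The proofs adapt two classical tools: the van Trees inequality \citep{GL95} and the equivalence argument of optimal design \citep{Kiefer74}.

Section~\ref{sec:model} sets out the model and the learning protocol. Section~\ref{sec:aux} introduces the auxiliary problem that prices information. Section~\ref{sec:main} states the main theorem and the algorithm, and Section~\ref{sec:q} makes the comparison with q-learning. The proofs are in Section~\ref{sec:proofs}.

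\section{Market Model and Problem Formulation}\label{sec:model}

Our environment is the normalized state equation of \citet[Section 4]{BHY23}, taken as there under the measure associated with the benchmark:
\[
dY_t=\theta_t^\top\mu\,dt+\theta_t^\top\sigma\,dW_t-\sigma_Z(1+Y_t)\big(\kappa\,dW^0_t+\sqrt{1-\kappa^2}\,\eta^\top dW_t\big)+dL_t .
\]
The surplus $Y\geq0$, the portfolio $\theta\in\R^d$ and the cumulative injection $L$ are measured in units of the benchmark, and $L$ increases only when $Y=0$. The process $(W^0,W)$ is a standard Brownian motion in $\R^{1+d}$. We assume throughout that $d\geq2$, $\sigma$ is invertible, $\sigma_Z>0$, $|\eta|=1$ and $0<|\kappa|\leq1$. The cost is $\Ex\int_0^\infty e^{-\rho t}dL_t$, with $\rho>0$.

Put $X=1+Y$, $x_0=X_0$, $\varphi=\sigma^\top\theta/X$, $m=\sigma^{-1}\mu$, $\beta=\sigma_Z\sqrt{1-\kappa^2}\,\eta$ and $\nu=\sigma_Z|\kappa|$. For a scalar Brownian motion $B$, we then have
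\begin{equation}\label{eq:X}
dX_t=X_t\,dR_t+dL_t,\qquad dR_t=\varphi_t^\top m\,dt+s(\varphi_t)\,dB_t,\qquad s(\varphi)^2=|\varphi-\beta|^2+\nu^2 .
\end{equation}
Note that $\varphi/s(\varphi)$ is bounded. A \emph{control} is a progressively measurable, locally square integrable process $\varphi$ on any filtered space carrying $B$. The discounted generator maps $x^k$ to $\Lambda_k(\varphi)x^k$, where
\[
\Lambda_k(\varphi)=k\varphi^\top m+\tfrac12k(k-1)s(\varphi)^2-\rho .
\]
Let $p$ be the unique positive root of
\begin{equation}\label{eq:p}
\frac{\nu^2(1+p)}2-\beta^\top m-\frac{|m|^2}{2(1+p)}-\frac\rho p=0,
\end{equation}
and define
\[
\varphi^*=\beta+\frac m{1+p},\qquad s_*=s(\varphi^*),\qquad q=\frac{2\rho}{ps_*^2},\qquad a=\frac q{p+q},\qquad \chi=\frac a{1+a}=\frac q{p+2q}.
\]
We write $\delta=\varphi-\varphi^*$. Let $V$ be the orthogonal complement of $\varphi^*$, and let $\Pi$ be the orthogonal projection onto $V$. The next lemma puts the solution in \citet[Section 3]{BHY23}, whose $\lambda$ is $p/(1+p)$, in the form that we need.

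\begin{lemma}\label{lem:known}
The quantities above are smooth functions of $m$, and
\begin{gather*}
\Lambda_{-p}(\varphi)=\tfrac12p(1+p)|\delta|^2,\qquad \Lambda_k(\varphi^*)=\tfrac12s_*^2(k+p)(k-q),\qquad |\varphi^*|<\sigma_Z,\\
\varphi^*(m+u)=\varphi^*(m)+\frac u{1+p}+O(|u|^2)\quad\text{for }u\in V.
\end{gather*}
There is at most one $m$ with $\varphi^*(m)=0$. Every control satisfies
\begin{equation}\label{eq:r}
\Ex\int_0^\infty e^{-\rho t}dL_t=\frac{x_0^{-p}}p+r,\qquad r:=\frac{1+p}2\,\Ex\int_0^\infty e^{-\rho t}X_t^{-p}|\delta_t|^2dt .
\end{equation}
\end{lemma}

From now on $m$ is unknown, while $N$ and the other coefficients are known.

\begin{definition}\label{def:learner}
A \emph{learner} runs $N$ episodes of \eqref{eq:X}, each started at $x_0$. Its action is a measurable nonanticipative function of the current path of $(X,L)$, a private random seed and the record of earlier episodes. We require that, for every $m$, seed and record, the resulting equation has a weak solution on $[0,\infty)$ that is unique in law on each bounded interval. Episode $n$ is ended without warning at an independent exponential time $\zeta_n$ of rate $\rho$. Its seed, its length and its path on $[0,\zeta_n]$ are then added to the record. The \emph{regret} is
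\[
\Reg_N(m)=\Ex_m\sum_{n=1}^NL^n_{\zeta_n}-N\,\frac{x_0^{-p}}p .
\]
\end{definition}

Since $\Ex L_\zeta=\Ex\int_0^\infty e^{-\rho t}dL_t$, the expected injection in an episode is exactly the tracking cost, and the regret is the sum of the excess costs $r$. The return $R$ is observable, because $dR=(dX-dL)/X$. Individual asset prices are not observed.

\begin{remark}
Unknown volatilities cost only one episode of bounded actions. While $\theta/X=v$, the quadratic variation of $R$ grows at the rate $v^\top\sigma\sigma^\top v-2v^\top\sigma\beta+\sigma_Z^2$. Finitely many values of $v$ determine this polynomial. Cycling through them on the intervals $(2^{-j-1},2^{-j}]$ reveals it, however short the episode. This identifies the volatility coefficients up to an orthogonal change of the coordinates $\varphi$.
\end{remark}

\section{The Auxiliary Control Problem}\label{sec:aux}

Fix $m$ with $\varphi^*\neq0$. Below, $\varepsilon$ is a small tolerance and $M>x_0$ is a large level. Constants $C$ do not depend on $\varepsilon$, $M$, $N$ or the control. Constants $C_\varepsilon$ may depend on $\varepsilon$, and constants $C_M$ on both $\varepsilon$ and $M$.

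The action $\varphi$ produces Fisher information about the directions in $V$ at the rate $bb^\top$, where
\[
b(\varphi)=\frac{\Pi\varphi}{s(\varphi)},\qquad |b(\varphi)|^2\leq C\min(1,|\delta|^2).
\]
Far from the boundary, reflection plays no role. We therefore call a control an \emph{experiment} when it is applied to the unreflected state $dX^\circ=X^\circ dR$ with $X_0^\circ=1$. Its cost and its information, the latter viewed as an operator on $V$, are
\[
c=\frac{1+p}2\,\Ex\int_0^\infty e^{-\rho t}(X^\circ_t)^{-p}|\delta_t|^2dt,\qquad
J=\Ex\int_0^\infty e^{-\rho t}b(\varphi_t)b(\varphi_t)^\top dt .
\]
The auxiliary control problem is
\begin{equation}\label{eq:A}
A=\inf\big\{c^a\tr(J^{-1}):\ \text{experiments with $c<\infty$ and $J$ invertible}\big\}.
\end{equation}

Our first estimate limits what can be gained by steering. For $z\geq1$, let $\tau_z=\inf\{t:X_t\geq z\}$ and
\[
\Phi(z)=\Ex e^{-\rho\tau_z},\qquad D(z)=\Ex\int_0^{\tau_z}e^{-\rho t}|\delta_t|^2dt,\qquad I=\Ex\int_0^\infty e^{-\rho t}\min(1,|\delta_t|^2)\,dt .
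\]

\begin{lemma}\label{lem:hit}
For every control started in $[1,x_0]$ and every $z\geq1$,
\[
\Phi(z)\leq C(1+r)z^{-q}+CD(z),\qquad D(z)\leq Cz^pr,\qquad I\leq Cr^a .
\]
The same bounds hold for experiments, with $c$ in place of $r$. The constants are locally uniform in $m$.
\end{lemma}

An experiment need not be implementable from the observations. A \emph{plan} is an implementable rule of the following kind. On each step of a finite grid of an interval $[0,T]$, it holds an action from a bounded set, drawn from a kernel that depends on its earlier actions and the earlier increments of $R$. For each $m$, a plan followed by $\varphi^*(m)$ is an experiment.

\begin{proposition}\label{prop:design}
We have $0<A<\infty$, and the infimum in \eqref{eq:A} is unchanged if it is taken over plans. There is a positive definite operator $S$ on $V$ such that
\begin{equation}\label{eq:S}
\tr(S^{-1})=A,\qquad \tr(S^{-2}J)\leq Ac^a\quad\text{for every experiment.}
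\end{equation}
\end{proposition}

We now return to the reflected state. The boundary enters through the two functions
\[
g(x)=x^q+\frac qp\,x^{-p},\qquad F(x)=\frac{2x^{-p}(1+p\log x)}{p(p+q)s_*^2},
\]
which satisfy $g'(1)=F'(1)=0$. Under $\varphi^*$, the discounted generator maps $g$ to $0$ and $F$ to $-x^{-p}$. The second fact follows by differentiating $\Lambda_k(\varphi^*)x^k$ in $k$ at $-p$. Put $G=g(x_0)$ and
\[
\mathcal I=\Ex\int_0^\infty e^{-\rho t}|S^{-1}b(\varphi_t)|^2dt .
\]
Write $r=r^-+r^+$, where $r^-$ and $r^+$ are the parts of the integral in \eqref{eq:r} before and after $\tau_M$. The next result shows that, to leading order, information has to be paid for after $\tau_M$.

\begin{proposition}\label{prop:price}
For $\varepsilon>0$ and all sufficiently large $M$, every control started at $x_0$ satisfies
\[
M^q\Phi(M)\leq(1+\varepsilon)G+C_Mr,\qquad
\mathcal I\leq(1+C\varepsilon)AG^{1-a}(r^+)^a+C_Mr .
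\]
\end{proposition}

It remains to spread the purchase of information over the episodes. Define
\begin{equation}\label{eq:C}
H=\frac{F(x_0)A}{2(1+p)G^{1-a}},\qquad
C_*=\frac1\chi\Big(\frac pq\Big)^\chi\Big(\frac{\pi aH}{\sin\pi a}\Big)^{1-\chi}.
\end{equation}

\begin{lemma}\label{lem:path}
Over nondecreasing absolutely continuous functions $z$ with $z(0)=0$,
\[
\min_z\int_0^N\Big(\dot z(t)^{1/a}+\frac H{z(t)}\Big)dt=C_*N^\chi .
\]
The minimum is attained by a concave function $z$ that solves $\dot z^{1/a}=(q/p)H\,(1/z-1/z(N))$. Uniformly in $N\geq2$, it satisfies $z(t)\asymp t^{1-\chi}$ and $N^{-C}\leq z(n)-z(n-1)\leq Cn^{-\chi}$ for $1\leq n\leq N$.
\end{lemma}

\section{The Minimax Regret}\label{sec:main}

Since the exponent varies with the parameter, we normalize the regret pointwise and set
\[
\mathcal R_N(m,\varrho)=\inf_{\text{learners}}\ \sup_{|m'-m|\leq\varrho}N^{-\chi(m')}\Reg_N(m').
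\]

\begin{theorem}\label{thm:main}
Let $d\geq2$, and consider the protocol of Definition~\ref{def:learner}.
\begin{itemize}
\item[(i)] If $\varphi^*(m)\neq0$, then
\[
\lim_{\varrho\downarrow0}\liminf_{N\to\infty}\mathcal R_N(m,\varrho)
=\lim_{\varrho\downarrow0}\limsup_{N\to\infty}\mathcal R_N(m,\varrho)=C_*(m)\in(0,\infty).
\]
\item[(ii)] There is one sequence of learners, using no prior knowledge of $m$, for which $\Reg_N(m)=O(N^{\chi(m)})$ locally uniformly on $\{m:\varphi^*(m)\neq0\}$.
\end{itemize}
\end{theorem}

\begin{remark}
Every exponent in $(0,1/2)$ occurs. Indeed, $1/\chi=2+p^2s_*^2/(2\rho)$. Take $\beta=0$ and $m\neq0$. If $|m|<\nu$ and $\rho\downarrow0$, then $p=O(\rho)$ and $\chi\to1/2$. If $\rho$ is fixed and $|m|\to\infty$, then $p\to\infty$ and $\chi\to0$. Continuity gives the values in between.
\end{remark}

\subsection{The costs of information and estimation}

The lower bound rests on two lemmas. The first carries Proposition~\ref{prop:price} to nearby parameters. A prime indicates that a cost or an expectation is computed in the model $m'$. The function $b$ and the operator $S$ always remain those of $m$.

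\begin{lemma}\label{lem:transfer}
Fix a small $\varepsilon>0$ and a sufficiently large $M$. For all large $N$, all $h\in[N^{-1/2},N^{-1/4}]$ and all $|m'-m|\leq h$, every control in the model $m'$ satisfies
\[
\mathcal I'\leq(1+C\varepsilon)AG^{1-a}(r'^{+})^a+C_\varepsilon h^{2a}M^{-qa}+C_M(r'+h^2).
\]
\end{lemma}

Now let the true parameter be $m+u$, where $u\in V$ is random with density $f_h(u)\propto(1-|u|^2/h^2)_+^2$. For a given learner, let $r_n$, $r_n^\pm$ and $\mathcal I_n$ be the quantities $r'$, $r'^{\pm}$ and $\mathcal I'$ of episode $n$, averaged over $u$ and the earlier record. Define the score
\[
\ell_n=\nabla\log f_h(u)+\sum_{k\leq n}\int_0^{\zeta_k}b(\varphi^k_t)\,dB^k_t .
\]
Its terms are orthogonal, so that
\begin{equation}\label{eq:Q}
Q_n:=\Ex|S^{-1}\ell_n|^2=Q_0+\sum_{k\leq n}\mathcal I_k,\qquad Q_0\asymp h^{-2}.
\end{equation}
The second lemma shows that the estimation error is paid for before $\tau_M$. The two costs therefore add.

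\begin{lemma}\label{lem:est}
Fix a small $\varepsilon>0$ and a sufficiently large $M$. There are $r_*,h_*>0$ such that, for every learner, $h\leq h_*$ and $r_n\leq r_*$ imply
\[
r_n^-\geq(1-C\varepsilon)\frac{F(x_0)A^2}{2(1+p)Q_{n-1}}-C_\varepsilon h^4 .
\]
\end{lemma}

\subsection{A threshold algorithm}

Fix a plan $\mathcal E$. Its cost $c$ and its full information matrix
\[
\mathbf J=\Ex\int_0^Te^{-\rho t}\frac{\varphi_t\varphi_t^\top}{s(\varphi_t)^2}dt
\]
are continuous in $m$, by Girsanov's theorem and dominated convergence. We have $J=\Pi\mathbf J\Pi$ on $V$. Let $\mathcal O_{\mathcal E}$ be the open set of $m$ for which $\varphi^*\neq0$ and $J$ is invertible. On this set, define $H_{\mathcal E}$ and $C_{\mathcal E}$ by \eqref{eq:C}, with $A$ replaced by $c^a\tr(J^{-1})$. In Algorithm~\ref{alg}, a bar denotes evaluation at the pilot estimate $\bar m$.

\begin{algorithm}[ht]
\caption{\textbf{Experimentation above a threshold}}\label{alg}
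\textbf{Input:} The number of episodes $N$ and a plan $\mathcal E$.
\begin{algorithmic}[1]
\State In each of $\lceil\log^6N\rceil$ pilot episodes, hold the coordinate vectors $e_1,\dots,e_d$ for one time unit each, and then hold $0$. Let $\bar m$ be the average of the vectors of the $d$ increments of $R$, over the episodes longer than $d$ (and $0$ if there are none).
\State If $\bar m\notin\mathcal O_{\mathcal E}$, hold $0$ from now on. Otherwise take $z$ from Lemma~\ref{lem:path} with $(\bar a,\bar H_{\mathcal E})$, and set
\[
\lambda_n=\min\big\{1,\ \bar G^{1-\bar a}\bar c^{-\bar a}(z(n)-z(n-1))\big\},\qquad P_n=\sum_{k\leq n}\lambda_k,\qquad \hat m_1=\bar m .
\]
\For{the remaining episodes, numbered $n=1,2,\dots$}
\State Let $x_n\geq x_0$ solve $\bar g(x_n)=\bar G/\lambda_n$.
\State Hold $\varphi^*(\hat m_n)$ until $X$ reaches $x_n$. Then run $\mathcal E$ once, and return to $\varphi^*(\hat m_n)$.
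\State With $E_k\subset[0,\zeta_k]$ denoting the time spent on $\mathcal E$ in episode $k$, solve for $\tilde m$:
\[
\frac1{P_n}\sum_{k\leq n}\int_{E_k}\frac{\bar\Pi\varphi}{s(\varphi)^2}\,(dR-\varphi^\top\tilde m\,dt)
+\frac{\rho\bar\varphi^*}n\sum_{k\leq n}\int_0^{\zeta_k}(dR-\varphi^\top\tilde m\,dt)=0 .
\]
\State Set $\hat m_{n+1}=\tilde m$ if there is a unique solution and $|\tilde m-\bar m|\leq2\log^{-2}N$. Otherwise set $\hat m_{n+1}=\bar m$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg} satisfies $\Reg_N(m)\leq(C_{\mathcal E}(m)+o(1))N^{\chi(m)}$, uniformly on compact subsets of $\mathcal O_{\mathcal E}$.
\end{proposition}

\section{Comparison with q-Learning}\label{sec:q}

We next consider learners whose randomization grows with the surplus at a limited rate.

\begin{definition}\label{def:order}
Fix $k\geq0$ and $K\geq1$. A learner has \emph{order $k$} if, before each episode, it chooses from its record a step $\Delta\in(0,1]$, a vector $\varphi_0$, a number $v\geq0$ and a kernel $\bm\pi$ such that, for all $x\geq1$,
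\[
\tr\operatorname{Cov}\bm\pi(\cdot|x)\geq v,\qquad \int|\varphi-\varphi_0|^2\,\bm\pi(d\varphi|x)\leq Kvx^k .
\]
At each time $t_j=j\Delta$, it draws $\varphi$ from $\bm\pi(\cdot|X_{t_j})$ and holds it until $t_{j+1}$.
\end{definition}

\begin{theorem}\label{thm:gibbs}
Let $d\geq2$, $\varphi^*(m)\neq0$ and $k\neq q$. There is $c_0>0$ such that, for all large $N$, every learner of order $k$ satisfies
\[
\sup_{|m'-m|\leq N^{-1/4}}\Reg_N(m')\geq c_0N^{\chi_k},\qquad \chi_k=\min\Big\{\frac12,\frac q{q+k}\Big\}.
\]
\end{theorem}

On the same ball, the learners of Theorem~\ref{thm:main}(ii) have regret $O(N^\chi)$. We have $\chi_k>\chi$ whenever $k<p+q$.

For the explicit q-functions $q^\psi$ in \citet[Section 5]{BHY23}, the policy draws
\[
\theta\sim\mathcal N\big(X(\psi_2\psi_2^\top)^{-1}\psi_1,\ \gamma X^2(\psi_2\psi_2^\top)^{-1}\big).
\]
The law of $\varphi$ then does not depend on $X$, so the order is $0$. The bound $c_0\sqrt N$ thus holds however $\psi$ and the temperature $\gamma$ are updated between episodes.

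One might instead build the Gibbs policy from the unregularized value function $-x^{-\hat p}/\hat p$ of an estimate $\hat m$, where $\hat p=p(\hat m)$. Then $\varphi$ is Gaussian with mean $\varphi^*(\hat m)$ and covariance $\gamma x^{\hat p}I_d/(1+\hat p)$. If the estimates are confined to a small neighborhood of $m$, this learner has an order $k$ slightly above $p$. It therefore also loses a power of $N$.

As an example, add a second asset to the simulation in \cite{BHY23}. Take $\sigma=I_2$, $\mu=(0.2,0)^\top$, $\eta=(1,0)^\top$, $\sigma_Z=\rho=0.2$ and $\kappa=0.5$. Then $p\approx10.2$ and $q\approx3.8$, and the exponents are as follows.
\begin{center}
\begin{tabular}{l|c}
\hline
Exploration & Regret exponent\\
\hline
Explicit Gaussian parameterization & at least $0.5$\\
Gibbs policy of the estimated value function & at least $0.27$\\
Algorithm~\ref{alg}, and the best possible & $\chi\approx0.213$\\
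\hline
\end{tabular}
\end{center}

\begin{remark}
Our results concern the unregularized injection cost under Definition~\ref{def:learner}. They do not cover a single asset, observed asset prices or episodes of deterministic length. We do not have a closed form for $A$. Theorem~\ref{thm:gibbs} is only a lower bound, and it applies to a neural parameterization only if that satisfies Definition~\ref{def:order}.
\end{remark}

\section{Proofs}\label{sec:proofs}

In each use of It\^o's formula below, the test function is bounded up to the stopping time concerned. The local martingale term is removed by localization and monotone or dominated convergence.

\begin{proof}[Proof of Lemma~\ref{lem:known}]
The left side of \eqref{eq:p} increases from $-\infty$ to $\infty$ and has a positive derivative in $p$. Hence $p$ is unique and smooth. The gradient of that side in $m$ is $-\varphi^*$, so $p$ is stationary along $V$. This gives the expansion of $\varphi^*$.

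Completing the square and using \eqref{eq:p} gives the formula for $\Lambda_{-p}$. The quadratic $k\mapsto\Lambda_k(\varphi^*)$ therefore has the root $-p$. Its leading coefficient is $s_*^2/2$ and its constant term is $-\rho$, so its other root is $q$. Substituting $m=(1+p)(\varphi^*-\beta)$ in $\Lambda_{-p}(\varphi^*)=0$ yields
\[
p(1+p)(\sigma_Z^2-|\varphi^*|^2)=2\rho .
\]
Thus $|\varphi^*|<\sigma_Z$, and $\varphi^*$ determines $p$ and $m$. Finally, \eqref{eq:r} is It\^o's formula for $e^{-\rho t}X_t^{-p}/p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
The bound on $D$ holds because $X\leq z$ before $\tau_z$. For the bound on $\Phi$, we may assume that $z$ exceeds the starting point. For $0<x\leq z$, let $w=(x/z)^q$ and $f(x)=w-w^2/2$. Then $f\geq0$, $f(z)=1/2$ and $f'(1)\leq qz^{-q}$. Since $\Lambda_q(\varphi^*)=0<\Lambda_{2q}(\varphi^*)$, the discounted generator applied to $f$ equals
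\[
w\Lambda_q(\varphi)-\tfrac12w^2\Lambda_{2q}(\varphi)\leq Cw(|\delta|+|\delta|^2)-\tfrac12w^2\Lambda_{2q}(\varphi^*)\leq C|\delta|^2 .
\]
It\^o's formula and \eqref{eq:r} give
\[
\tfrac12\Phi(z)\leq x_0^qz^{-q}+qz^{-q}(1/p+r)+CD(z).
\]
For an experiment the middle term is absent. Lastly,
\begin{equation}\label{eq:I}
I\leq D(z)+\Phi(z)/\rho .
\end{equation}
If $0<r\leq1$, take $z=r^{-1/(p+q)}$. If $r>1$, use $I\leq1/\rho$. If $r=0$, then $I=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Let $\mathcal S$ be the set of operators $J/c^a$ over experiments with $0<c<\infty$. It is bounded by Lemma~\ref{lem:hit}. It contains an invertible element, given by the plan that holds $e_1,\dots,e_d$ in turn. Hence $0<A<\infty$.

Suppose that we hold $\varphi^*$ until $X^\circ$ reaches $z\geq1$ and only then start a given experiment. Since $\Ex e^{-\rho\tau_z}=z^{-q}$, this changes $(c,J)$ into $(z^{-p-q}c,z^{-q}J)$ and preserves $J/c^a$. Any two elements of $\mathcal S$ can therefore be realized at equal cost. An initial coin toss mixes them, so $\mathcal S$ is convex.

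Let $S$ minimize the trace of the inverse over the compact closure of $\mathcal S$. Then $S$ is positive definite and $\tr(S^{-1})=A$. Differentiating along the segment from $S$ to $J/c^a$ gives $\tr(S^{-2}(J/c^a-S))\leq0$. This is \eqref{eq:S}, the cases $c\in\{0,\infty\}$ being trivial.

It remains to approximate an experiment of finite cost by plans. Set $\delta$ to zero once $\max\{t,\int_0^t|\delta|^2\}$ reaches $T$. By monotone convergence, this changes $(c,J)$ arbitrarily little when $T$ is large. Next choose bounded adapted processes $\delta^j$, constant on the steps of finite grids of $[0,T]$, with $\delta^j\to\delta$ in $L^2(dt\otimes\Px)$. Set $\delta^j$ to zero from the first step that would bring $\int|\delta^j|^2$ above $T+1$. This modification has probability tending to zero.

The corresponding processes $\log X^{\circ,j}$ converge to $\log X^\circ$ uniformly on $[0,T]$ in probability. Their total drifts and quadratic variations are uniformly bounded, so $\sup_{t\leq T}(X^{\circ,j}_t)^{-p}$ is bounded in $L^2$. By uniform integrability, $(c^j,J^j)\to(c,J)$. The pair $(c^j,J^j)$ depends only on the joint law of the actions and the grid increments of $R$. A plan reproduces this law by drawing each action from its conditional law given the earlier actions and increments.
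\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
On $[1,M]$, the discounted generator applied to $g$ is at most
\[
C_M(|\delta|+|\delta|^2)\leq\varepsilon\rho G+C_M|\delta|^2 .
\]
Since $g'(1)=0$ and $g(M)\geq M^q$, It\^o's formula gives the first inequality.

Let $\hat\tau$ be the first time after $\tau_M$ at which $X=1$. We split $\mathcal I$ into three parts. The part before $\tau_M$ is at most $CD(M)\leq C_Mr$.

For the part on $[\tau_M,\hat\tau]$, assume $\Phi(M)>0$ and use the probability with density $e^{-\rho\tau_M}/\Phi(M)$. This density is known at time $\tau_M$, so the shifted process $B$ is still a Brownian motion. The control on $[\tau_M,\hat\tau]$, followed by $\varphi^*$, is thus an experiment. On this interval $X=MX^\circ$, so its cost is at most $M^pr^+/\Phi(M)$. By \eqref{eq:S} and $pa=q(1-a)$, this part of $\mathcal I$ is at most
\[
\Phi(M)A\Big(\frac{M^pr^+}{\Phi(M)}\Big)^a=A\big(M^q\Phi(M)\big)^{1-a}(r^+)^a .
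\]
The same change of measure at $\hat\tau$, with Lemma~\ref{lem:hit} in place of \eqref{eq:S}, bounds the last part by $C\Phi(M)^{1-a}(r^+)^a$. Therefore
\[
\mathcal I\leq C_Mr+(A+CM^{-pa})\big((1+\varepsilon)G+C_Mr\big)^{1-a}(r^+)^a .
\]
Take $M$ large, and use $r^+\leq r$ and the subadditivity of $x^{1-a}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $z$ increase from $0$ to $Z$ according to $\dot z^{1/a}=(q/p)H(1/z-1/Z)$. The time taken is
\[
\Big(\frac p{qH}\Big)^aZ^{1+a}\int_0^1y^a(1-y)^{-a}dy=\Big(\frac p{qH}\Big)^aZ^{1+a}\frac{\pi a}{\sin\pi a}.
\]
Choose $Z$ so that this equals $N$. The same substitution $y=z/Z$ gives $\int_0^NH/z\,dt=HN/(aZ)$. The differential equation then gives $\int_0^N\dot z^{1/a}dt=HN/Z$. The total is $HN/(\chi Z)=C_*N^\chi$.

The path is concave and has the form $N^{1-\chi}z_1(t/N)$. Here $z_1(t)\asymp t^{1-\chi}$ and $z_1(1)-z_1(t)\asymp(1-t)^{1/(1-a)}$. The stated bounds follow.

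For minimality, put $\psi=a^{-1}\dot z^{(1-a)/a}$. Then $\dot\psi=-H/z^2$, $\psi(N)=0$, and $\psi(t)=O(t^{-(1-a)/(1+a)})$ near $0$. By convexity, the cost of another path $\tilde z$ on $[t,N]$ minus that of $z$ is at least
\[
\int_t^N\frac d{dt'}\big[\psi(\tilde z-z)\big]dt'\geq-\psi(t)\tilde z(t).
\]
If $\tilde z$ has finite cost, H\"older's inequality gives $\tilde z(t)=O(t^{1-a})$. The right side therefore tends to zero with $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Choose $k\in(0,1)$ so small that $\Lambda_k(\varphi)\leq0$ for all $\varphi$ in all models near $m$. This is possible because
\[
\Lambda_k(\varphi)\leq k\beta^\top m+\frac{k|m|^2}{2(1-k)}-\rho .
\]
It\^o's formula for $x^k$ gives $\Ex'e^{-\rho\tau_z}\leq C(1+r')z^{-k}$.

Let $\mathcal Z$ be the stochastic exponential of $\int\varphi^\top(m-m')s(\varphi)^{-1}dB$, whose integrand is bounded by $Ch$. Define
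\[
\hat\tau=\log^2N\ \wedge\ \tau_{N^{2/k}}\ \wedge\ \inf\{t:|\log\mathcal Z_t|\geq\varepsilon\}.
\]
The preceding bound and the exponential martingale inequality give $\Ex'e^{-\rho\hat\tau}\leq C(1+r')N^{-2}$ for large $N$. Under $d\Px=\mathcal Z_{\hat\tau}\,d\Px'$, the given control up to $\hat\tau$, followed by $\varphi^*(m)$, is a control in the model $m$. We use unprimed symbols for it.

The density lies in $[e^{-\varepsilon},e^\varepsilon]$. Since $h\log N\to0$, before $\hat\tau$ we have
\[
(1+p)X^{-p}\leq(1+\varepsilon)(1+p')X^{-p'},\qquad
|\varphi-\varphi^*(m)|^2\leq(1+\varepsilon)|\varphi-\varphi^*(m')|^2+C_\varepsilon h^2 .
\]
Consequently,
\[
\mathcal I'\leq e^\varepsilon\mathcal I+C(r'+h^2),\qquad r\leq C_\varepsilon(r'+h^2),\qquad
r^+\leq(1+C\varepsilon)r'^{+}+C_\varepsilon h^2\Phi(M).
\]
The first inequality of Proposition~\ref{prop:price} now yields
\[
(r^+)^a\leq(1+C\varepsilon)(r'^{+})^a+C_\varepsilon h^{2a}M^{-qa}+(C_Mh^2r)^a .
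\]
By Young's inequality, the last term is at most $r+(C_Mh^2)^{a/(1-a)}$, which is at most $r+h^{2a}M^{-qa}$ for large $N$. Insert this in the second inequality of Proposition~\ref{prop:price}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Consider episode $n$ without its termination. The symbols $p$ and $\delta=\varphi-\varphi^*(m)$ refer to the fixed center $m$, so the following quantities are observable:
\[
\hat\tau=\tau_M\wedge\inf\Big\{t:\int_0^te^{-\rho t'}|\delta_{t'}|^2dt'\geq\varepsilon^2\Big\},\qquad
\omega_t=e^{-\rho t}X_t^{-p}\mathbf 1_{\{t<\hat\tau\}},\qquad U=\int_0^\infty\omega_t\,dt .
\]
We first estimate $U$. The functions $F$, $xF'$ and $x^2F''$ are bounded. In the model $m+u$, the discounted generator therefore maps $F$ to $-x^{-p}+O(|\delta|+|\delta|^2+h)$. Let $\mathcal G$ be generated by $u$ and the earlier record. For $h\leq\varepsilon$, It\^o's formula gives
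\[
\Ex[U|\mathcal G]=F(x_0)-\Ex[e^{-\rho\hat\tau}F(X_{\hat\tau})|\mathcal G]+O(\varepsilon).
\]
The subtracted term is nonnegative. By Markov's inequality, its mean is at most
\[
F(M)+C\,\Px(\hat\tau<\tau_M)\leq F(M)+C_M(r_n+h^2).
\]
Taking $M$ large and then $r_*,h_*$ small, we obtain
\begin{equation}\label{eq:U}
\Ex[U|\mathcal G]\leq(1+C\varepsilon)F(x_0)\quad\text{a.s.},\qquad \Ex U\geq(1-C\varepsilon)F(x_0).
\end{equation}

Next consider the record up to time $t$ of episode $n$. By Girsanov's theorem and uniqueness in law, its log-likelihood is quadratic in $u$. The posterior density of $u$ is thus $C^1$ with compact support, and its logarithmic gradient is
\[
\ell(t)=\ell_{n-1}+\int_0^tb(\varphi)\,dB .
\]
The vector $\hat u_t=(1+p)\Pi\delta_t$ is observable. Integration by parts against the posterior density gives
\[
\Ex\big[(\hat u_t-u)^\top S^{-1}\ell(t)\,\big|\,\text{record up to }t\big]=\tr(S^{-1})=A .
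\]
Multiply by $\omega_t$, integrate, and apply the Cauchy--Schwarz inequality:
\[
A\,\Ex U\leq\Big(\Ex\int_0^\infty\omega_t|\hat u_t-u|^2dt\Big)^{1/2}\Big(\Ex\int_0^\infty\omega_t|S^{-1}\ell(t)|^2dt\Big)^{1/2}.
\]
The score $\ell_{n-1}$ is $\mathcal G$-measurable and $b$ is bounded. By \eqref{eq:U}, the last factor is at most $((1+C\varepsilon)F(x_0)Q_{n-1})^{1/2}+C$. Since $Q_{n-1}\geq Q_0\to\infty$ as $h\to0$, we get for small $h$
\[
\Ex\int_0^\infty\omega_t|\hat u_t-u|^2dt\geq(1-C\varepsilon)\frac{F(x_0)A^2}{Q_{n-1}} .
\]
Finally, Lemma~\ref{lem:known} gives $(1+p)\Pi(\varphi_t-\varphi^*(m+u))=\hat u_t-u+O(h^2)$, and hence
\[
(1+p)^2|\varphi_t-\varphi^*(m+u)|^2\geq(1-\varepsilon)|\hat u_t-u|^2-C_\varepsilon h^4 .
\]
On $[1,M]$, the weight $(1+p)x^{-p}$ changes by a factor $1+o(1)$ when $m$ is replaced by $m+u$. The claim follows from \eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
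The actions are bounded and change finitely often in each episode. The algorithm is therefore a learner, and each episode has conditional excess cost at most $C$. Binomial and Gaussian tail bounds give
\[
\Px(|\bar m-m|>\log^{-2}N)\leq C\exp(-C^{-1}\log^2N).
\]
We may thus condition on a pilot with $|\bar m-m|\leq\log^{-2}N$. All estimates below are uniform over such pilots and over $m$ in a compact subset of $\mathcal O_{\mathcal E}$. Each $\hat m_n$ is within $3\log^{-2}N$ of $m$. By Lemma~\ref{lem:path}, the numbers $\lambda_n$, $x_n$ and $z(n)-z(n-1)$ lie in $[N^{-C},N^C]$. Changing an exponent by $O(\log^{-2}N)$ changes their powers only by a factor $1+o(1)$.

The conditional probability that the plan is launched in episode $n$ is $\hat g(x_0)/\hat g(x_n)$. Here $\hat g$ is formed like $g$ from the two roots of $\Lambda_k(\varphi^*(\hat m_n))=0$ in the true model. This probability is therefore $(1+o(1))\lambda_n$.

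The episodes $n\leq N^{\chi/2}+1$ cost $o(N^\chi)$ in total. For $n\geq N^{\chi/2}$ we have $\lambda_n=o(1)$. The minimum in the definition of $\lambda_k$ is active for only boundedly many $k$, so
\begin{equation}\label{eq:P}
P_n=(1+o(1))G^{1-a}c^{-a}z(n)\asymp n^{1-\chi}.
\end{equation}

We now estimate the error for these $n$. The linear equation in the algorithm reads $\Gamma_n(\tilde m-m)=\xi_n+\xi_n'$, where
\begin{gather*}
\Gamma_n=\frac1{P_n}\sum_{k\leq n}\int_{E_k}\frac{\bar\Pi\varphi\varphi^\top}{s(\varphi)^2}dt+\frac{\rho\bar\varphi^*}n\sum_{k\leq n}\int_0^{\zeta_k}\varphi^\top dt,\\
\xi_n=\frac1{P_n}\sum_{k\leq n}\int_{E_k}\frac{\bar\Pi\varphi}{s(\varphi)}dB,\qquad
\xi_n'=\frac{\rho\bar\varphi^*}n\sum_{k\leq n}\int_0^{\zeta_k}s(\varphi)\,dB .
\end{gather*}
Let $\Gamma_n^\circ$ be obtained from $\Gamma_n$ by replacing each summand with its conditional mean given the earlier episodes. Since $\zeta_k$ is memoryless, a launched plan has expected information $\mathbf J$. Extending $J$ by zero off $V$, we get
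\[
\Gamma_n^\circ=\Gamma+o(1),\qquad \Ex\,\xi_n\xi_n^\top=\frac{J+o(1)}{P_n},\qquad \Ex|\xi_n'|^2\leq\frac Cn=o(P_n^{-1}),
\]
where $\Gamma=\Pi\mathbf J+\varphi^*\varphi^{*\top}$. If $\Gamma v=0$, then $v\in V$ and $Jv=0$. Hence $\Gamma$ is invertible, and $\Gamma^{-1}=J^{-1}$ on $V$.

We use Rosenthal's inequality \citep[Theorem 2.12]{HH80}: for martingale differences $D_k$ and $j\geq1$,
\[
\Ex\Big|\sum_kD_k\Big|^{2j}\leq C_j\,\Ex\Big(\sum_k\Ex[|D_k|^2|\mathcal F_{k-1}]\Big)^j+C_j\sum_k\Ex|D_k|^{2j}.
\]
The integrals over $E_k$ have conditional moments $O(\lambda_k)$ of every order, and those over $[0,\zeta_k]$ have bounded conditional moments. Thus $\Gamma_n-\Gamma_n^\circ$, $\xi_n$ and $\xi_n'$ have $2j$-th moments $O(P_n^{-j})$. As $P_n$ exceeds a positive power of $N$, all three are smaller than $\log^{-3}N$ outside an event of probability $O(N^{-2})$. Off that event, $\hat m_{n+1}=\tilde m$ and
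\[
\varphi^*(\hat m_{n+1})-\varphi^*=(\partial_m\varphi^*)\Gamma^{-1}(\xi_n+\xi_n')+o(|\xi_n|+|\xi_n'|).
\]
By Lemma~\ref{lem:known}, $(\partial_m\varphi^*)\Gamma^{-1}=J^{-1}/(1+p)$ on $V$. It follows that
\begin{equation}\label{eq:mse}
\Ex|\varphi^*(\hat m_{n+1})-\varphi^*|^2\leq(1+o(1))\frac{\tr(J^{-1})}{(1+p)^2P_n}.
\end{equation}

It remains to add the costs. Given the earlier episodes, $\Ex\int_0^\infty e^{-\rho t}|\delta_t|dt=o(1)$ uniformly. It\^o's formula for $F$ then gives $\Ex\int_0^\infty e^{-\rho t}X_t^{-p}dt=F(x_0)+o(1)$. By \eqref{eq:P} and \eqref{eq:mse}, the excess cost of episode $n+1$ outside the plan is at most $(1+o(1))H_{\mathcal E}/z(n)$.

During the plan in episode $n$, reflection can only raise the state, so $X\geq x_nX^\circ$. Since $x_n^q=(1+o(1))G/\lambda_n$, the plan contributes at most
\[
(1+o(1))\lambda_nx_n^{-p}c=(1+o(1))\big(z(n)-z(n-1)\big)^{1/\bar a}.
\]
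By Jensen's inequality and the monotonicity of $z$, the two contributions sum to at most
\[
(1+o(1))\int_0^N\big(\dot z^{1/\bar a}+\bar H_{\mathcal E}/z\big)dt=(C_{\mathcal E}(m)+o(1))N^{\chi(m)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (ii), apply Proposition~\ref{prop:alg} to the plan that holds $e_1,\dots,e_d$ in turn. Its matrix $\mathbf J$ is positive definite for every $m$. For the upper bound in (i), Proposition~\ref{prop:design} provides plans with $C_{\mathcal E}(m)$ arbitrarily close to $C_*(m)$. Apply Proposition~\ref{prop:alg} and the continuity of $C_{\mathcal E}$.

For the lower bound, fix $\varepsilon$ and use the prior $f_h$ with $h=K_0N^{(\chi-1)/2}$. Choose $K_0$ so large that $Q_0\leq\varepsilon N^{1-\chi}$. Since $(1-\chi)a=\chi$, we can then choose $M$ so large that, in Lemma~\ref{lem:transfer},
\[
NC_\varepsilon h^{2a}M^{-qa}\leq\varepsilon N^{1-\chi}.
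\]
Consider any learner. We may assume that its Bayes regret $\sum_nr_n$ is at most $C_*N^\chi$. Then $C_M\sum_n(r_n+h^2)=O(N^\chi)=o(N^{1-\chi})$, because $\chi<1/2$. Apply Lemma~\ref{lem:transfer} given $u$ and the earlier record, and average using Jensen's inequality. For large $N$, \eqref{eq:Q} gives
\[
Q_n\leq(1+C\varepsilon)AG^{1-a}z_n,\qquad z_n:=\frac{3\varepsilon N^{1-\chi}}{AG^{1-a}}+\sum_{k\leq n}(r_k^+)^a .
\]
Lemma~\ref{lem:est} now yields $r_n^-\geq(1-C\varepsilon)H/z_{n-1}-C_\varepsilon h^4$, except for the $O(N^\chi)$ indices with $r_n>r_*$. Both $Nh^4$ and $N^\chi/z_0$ tend to zero. Therefore
\[
\sum_{n=1}^Nr_n\geq(1-C\varepsilon)\sum_{n=1}^N\Big((z_n-z_{n-1})^{1/a}+\frac H{z_{n-1}}\Big)-o(1).
\]
The last sum dominates the integral in Lemma~\ref{lem:path} along the linear interpolation of $(z_n)$. That path starts at $z_0>0$. Precede it by $t\mapsto t^{1-\chi}$, run until it reaches $z_0$. This adds a cost of at most $Cz_0^a\leq C\varepsilon^aN^\chi$. Applying Lemma~\ref{lem:path} to the joined path on $[0,N]$, we conclude that
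\[
\sum_{n=1}^Nr_n\geq(1-C\varepsilon)(C_*-C\varepsilon^a)N^\chi-o(1).
\]
For large $N$, the prior is supported in any given ball around $m$, and $N^{\chi(m+u)}=(1+o(1))N^{\chi(m)}$ on its support. Letting $N\to\infty$ and then $\varepsilon\to0$ shows that $\liminf_N\mathcal R_N(m,\varrho)\geq C_*$ for every $\varrho>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Let $a_k=\min\{1,q/k\}$, with $a_0=1$, so that $\chi_k=a_k/(1+a_k)$. We first show that each episode satisfies, given the earlier record and locally uniformly in $m$,
\begin{equation}\label{eq:Ik}
I\leq Cr^{a_k}.
\end{equation}
It suffices to treat small $r>0$. Put $w(x)=\int|\varphi-\varphi^*|^2\bm\pi(d\varphi|x)$.

While $\varphi$ is held, the drift of $\log X$ is $\varphi^\top m-s(\varphi)^2/2\leq C-s(\varphi)^2/4$. The supremum of a Brownian motion with volatility $s$ and drift $-s^2/4$ has mean $2$. By the Skorokhod formula and time reversal, the conditional mean of $\log X_t$ on $[t_j,t_{j+1}]$ is thus at most $\log X_{t_j}+C$, whatever action was drawn. Jensen's inequality gives
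\[
\sum_j\Delta e^{-\rho t_j}\,\Ex\big[X_{t_j}^{-p}w(X_{t_j})\big]\leq Cr .
\]
By Lemma~\ref{lem:hit}, there is a fixed level $M_1$ with $\Phi(M_1)\leq1/2$ whenever $r$ is small. Then $\sum_j\Delta e^{-\rho t_j}\Px(t_j<\tau_{M_1})\geq1/(2\rho)$, so $w(x)\leq Cr$ for some $x\leq M_1$. Definition~\ref{def:order} now gives, in turn,
\[
v\leq Cr,\qquad|\varphi_0-\varphi^*|^2\leq Cr,\qquad w(x)\leq Crx^k\quad\text{for all }x\geq1 .
\]
Note that $\sum_j\Delta e^{-\rho t_j}\Px(X_{t_j}\geq y)\leq C\Phi(y)$. Together with Lemma~\ref{lem:hit}, this yields
\[
D(z)\leq Cr\sum_j\Delta e^{-\rho t_j}\Ex\big[X_{t_j}^k;\,t_j<\tau_z\big]
\leq Cr\Big(1+\int_1^zky^{k-1}\big(y^{-q}+D(y)\big)dy\Big).
\]
By Gronwall's inequality,
\[
D(z)\leq Cr\,e^{Crz^k}\Big(1+\int_1^zky^{k-1-q}dy\Big).
\]
Since $k\neq q$, taking $z=r^{-1/\max(k,q)}$ in \eqref{eq:I} and using Lemma~\ref{lem:hit} proves \eqref{eq:Ik}.

Now use the prior $f_h$ with $h^2=N^{\chi_k-1}$, so that $N^{-1/2}\leq h\leq N^{-1/4}$. On its support,
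\[
|b(\varphi)|^2\leq C\min\big(1,|\varphi-\varphi^*(m+u)|^2\big)+Ch^2 .
\]
Also $a_k(m+u)=a_k+O(h)$, so $r^{a_k(m+u)}\leq Cr^{a_k}+N^{-1}$ for $r\leq1$. Hence $\mathcal I_n\leq C(r_n^{a_k}+h^2)$.

If $\sum_nr_n>N^{\chi_k}$, we are done. Otherwise, \eqref{eq:Q} and Jensen's inequality give $Q_N\leq CN^{1-\chi_k}$. With $\varepsilon$ and $M$ fixed, Lemma~\ref{lem:est} applies to at least $N/2$ episodes. It gives $\sum_nr_n\geq C^{-1}N^{\chi_k}-CNh^4$, and $Nh^4\leq1$.
\end{proof}

\end{document}
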